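# A Genus Threshold for the Marked Point Process Representation of Polyhedral Fields in Space

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Van Lieshout & Schreiber (2007) sample planar length-interacting polygonal Markov fields at low temperature by writing them as hard core point processes marked with contours. We study how much of this survives in three dimensions. The contours are then embedded polyhedral surfaces with vertices of order 3, weighted by the invariant measure of their face planes. If the energy grows at most linearly in edge length, area, volume and the numbers of faces and vertices, the partition function is infinite in every window and at every temperature. If the energy is proportional to edge length and a contour with $n$ faces may have genus at most $\varphi(n)$, with $\varphi$ non-decreasing, then the representation exists at some temperature if and only if $\varphi(n)=O(n/\log n)$. In that case both planar samplers carry over at low temperature. With surface area in place of edge length, the representation already fails for contours of genus 100.

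*Key words:* clan of ancestors, coupling from the past, free contour measure, genus, marked point process, perfect simulation, polygonal Markov field, random polyhedral surface

## 1. Introduction

The exact sampling method of Propp & Wilson (1996) was carried over to spatial point processes by Kendall & Møller (2000) and Fernández *et al.* (2002), among others. Their algorithms need a dominating Poisson process of finite intensity. Van Lieshout & Schreiber (2007) supplied one for the length-interacting polygonal Markov fields of Arak & Surgailis (1989). At low temperature, they write such a field as a hard core process of points marked with closed polygons, whose conditional intensity is at most $4\pi$ in every window.

Polygonal fields serve as priors for image segmentation (Clifford & Middleton, 1989), and volume images call for a polyhedral counterpart. The marked point process representation looks like a good way to obtain one. It does not use the particle dynamics on which the planar theory rests, and its definition can be transcribed with planes in place of lines. One would expect the resulting field to exist, and the samplers to work, once the temperature is low enough.

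We show that this is false. In space, contours of high genus give infinite mass to every window, at every temperature, for any energy that is at most linear in edge length, area, volume and the numbers of faces and vertices (theorem 1). For the edge length energy we then find the exact order of the restriction that is needed. Under a non-decreasing bound on the genus $g$ in terms of the number $n$ of faces, the representation exists at some temperature precisely when the bound is $O(n/\log n)$ (theorem 3). If the genus is penalized instead, a term $\kappa g\log g$ in the energy fails for $\kappa<1$ and suffices at low temperature for $\kappa>2$. For the surface area energy, no finite penalty on the combinatorial type restores the representation (theorem 2).

In the plane, the free contour measure of a bounded window is finite at all temperatures (Schreiber, 2005), and Kahn (2015) settled a related finiteness question for T-tessellations. We know of no such study in space. The closest results concern triangulated random surfaces. There the area action diverges because of spikes (Ambjørn *et al.*, 1985), the edge action of Ambartzumian *et al.* (1992) diverges because of nearly flat surfaces (Durhuus & Jonsson, 1992), and the number of abstract surfaces grows factorially with the genus (see Harer & Zagier, 1986). Those surfaces may cross themselves, whereas ours may not. On the cubic lattice, embedded surfaces of all genera are only exponentially many, which is why the Peierls argument works. Our point is that embeddedness gives no such protection in the continuum.

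The idea is to lay $m$ thin parallel beams above $m$ others, at right angles, and to join them by posts at some of the $m^2$ crossings. Crossed families of thin slabs are a familiar source of complexity in computational geometry (Chazelle, 1984). What matters here is their measure. Only $8m$ planes have to be placed accurately. Each further post costs a constant factor, adds a handle, and can go to any free crossing.

Section 2 defines the fields and the representation. The examples and lower bounds are in section 3. In section 4 we construct the mark distribution, prove the threshold theorem and turn to the samplers. Section 5 lists what remains open.

## 2. Polyhedral fields and marked point processes

We first transcribe the polymer representation of Schreiber (2005) to $\mathbb R^3$. We then reduce the existence of a marked point process representation to the finiteness of one number.

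### 2.1. Polyhedral fields

Let $\sigma$ be the uniform probability measure on the unit sphere. Let $\mu$ be the image of $2\sigma(du)\,dp$, $p\in\mathbb R$, under $(u,p)\mapsto\{x:\langle x,u\rangle=p\}$. This is the isometry-invariant measure on planes that gives mass 1 to the planes hitting a unit segment.

A *contour* is a connected closed surface embedded in $\mathbb R^3$ that is a union of finitely many *faces* such that:

- **(P1)** each face is a planar polygon homeomorphic to a closed disc, not necessarily convex;
- **(P2)** two faces are disjoint or meet in exactly one common side, called an *edge*, and each side belongs to exactly two faces;
- **(P3)** each corner of a face, called a *vertex*, is a corner of exactly three faces, whose planes meet in that point only;
- **(P4)** no two faces are coplanar.

This class is deliberately narrow. Our lower bounds hold a fortiori if faces may have holes or share several edges.

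For a contour $\theta$, write $n$ and $v$ for its numbers of faces and vertices, $g$ for its genus, $\ell$ for its total edge length, $\mathrm{ar}$ for its area and $\mathrm{vol}$ for the volume it encloses. There are $3v/2$ edges, so Euler's formula reads

$$v=2n+4g-4. \tag{1}$$

Let $\mathcal C$ be the set of contours, and let $\mathcal C(h_1,\dots,h_n)$ consist of those whose face planes are exactly $h_1,\dots,h_n$. A contour is determined by its combinatorial type and its planes, and we give $\mathcal C$ the resulting Borel structure. The *free contour measure* is

$$\Theta(A)=\sum_{n\ge4}\frac1{n!}\int \#\big(A\cap\mathcal C(h_1,\dots,h_n)\big)\,\mu(dh_1)\cdots\mu(dh_n). \tag{2}$$

An *energy* is a measurable translation-invariant function $H:\mathcal C\to(-\infty,\infty]$, and we put $\Theta^H(d\theta)=\mathrm e^{-H(\theta)}\Theta(d\theta)$. The inverse temperature is included in $H$, and the value $\infty$ forbids a contour.

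A *window* is a non-empty bounded open set $D$. Write $|D|$ for its volume and $\mathcal C_D$ for the set of contours contained in it. The partition function

$$Z_D=\sum_{k\ge0}\frac1{k!}\int_{\mathcal C_D^k}\mathbf 1\{\theta_1,\dots,\theta_k\text{ disjoint}\}\,\Theta^H(d\theta_1)\cdots\Theta^H(d\theta_k)$$

satisfies

$$1+\Theta^H(\mathcal C_D)\le Z_D\le\exp\Theta^H(\mathcal C_D). \tag{3}$$

When $Z_D$ is finite, the *polyhedral field* in $D$ is the Poisson process on $\mathcal C_D$ with intensity $\Theta^H$, conditioned on its contours being disjoint. The same definition in the plane, with $H=(2+\beta)\ell$, gives the length-interacting Arak process; see (5)–(7) in Van Lieshout & Schreiber (2007).

### 2.2. Marked point processes

Let $\imath[\theta]$ be the lexicographically smallest vertex of $\theta$, and let $\mathcal C_0=\{\theta:\imath[\theta]=0\}$. Given $\lambda<\infty$ and a probability measure $\nu_*$ on $\mathcal C_0\cup\{\emptyset\}$, consider the marked point process in $D$ with Papangelou conditional intensity

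$$\lambda\,\mathbf 1\Big\{x+\theta\subseteq D,\ (x+\theta)\cap\bigcup_i(x_i+\theta_i)=\emptyset\Big\} \tag{4}$$

with respect to $dx\,\nu_*(d\theta)$. We say that $H$ *admits a marked point process representation* if $\lambda$ and $\nu_*$ can be chosen so that, in every window, the non-empty shifted marks $x_i+\theta_i$ have the law of the polyhedral field. This is the spatial form of lemma 1 of Van Lieshout & Schreiber (2007).

By translation invariance, the image of $\Theta^H$ under $\theta\mapsto(\imath[\theta],\theta-\imath[\theta])$ has the form $dx\,\nu^H(d\theta)$. Hence $\Theta^H(\mathcal C_D)=\int|\{x:x+\theta\subseteq D\}|\,\nu^H(d\theta)$. The integrand is at most $|D|$, and its ratio to $|D|$ increases to 1 along growing cubes. Thus

$$\rho(H):=\nu^H(\mathcal C_0)=\sup_D\frac{\Theta^H(\mathcal C_D)}{|D|}. \tag{5}$$

A representation exists if and only if $\rho(H)<\infty$. Indeed, if $\rho(H)$ is finite, choose $\lambda$ and $\nu_*$ with $\lambda\nu_*=\nu^H$ on $\mathcal C_0$. Conversely, given a representation, the ratio of the probabilities of seeing one contour and of seeing none is $\Theta^H(\mathcal C_D)$, and by (4) it is at most $\lambda|D|$.

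Let $\alpha(n,g)$ be the $\nu^{\ell}$-mass of the marks with $n$ faces and genus $g$. Dilation by $\beta$ multiplies $\mu$ and $\ell$ by $\beta$, and volumes by $\beta^3$. So for $\beta>0$ and any function $\psi(n,g)$ with values in $[0,\infty]$,

$$\rho(\beta\ell+\psi)=\sum_{n,g}\beta^{3-n}\mathrm e^{-\psi(n,g)}\alpha(n,g). \tag{6}$$

## 3. Obstructions to the marked point process representation

Our examples are built from boxes. Such surfaces have coplanar faces and carry no mass, so we first determine how far their planes can be moved independently.

### 3.1. Perturbation of grid surfaces

A *grid* consists of three locally finite, doubly infinite families of planes perpendicular to the coordinate axes, not necessarily equally spaced. It cuts space into boxes called *cells*, whose corners are the *nodes*. The *clearance* of a grid plane is its distance to the nearest parallel grid plane. For a node $q$, let $B_q$ be the closed box centred at $q$ whose half-width along each axis is one tenth of the clearance of the grid plane through $q$ perpendicular to that axis. The boxes $B_q$ are disjoint.

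A *grid surface* is a connected closed surface that satisfies (P1)–(P3) and whose faces are unions of facets of cells. For a face $f$, let $d_f$ be the clearance of its plane. Let $R_f$ be the bounding rectangle of $f$, enlarged by one cell on each side, and let $a_f,b_f$ be its side lengths. Let $U_f$ be the set of planes that are graphs, over the plane of $f$, of affine functions of modulus at most $d_f/10$ on $R_f$.

It is well known that a polyhedron with vertices of order 3 is stable under small changes of its planes; see, for example, lemma 2 in Mizhaev (2026). We need a quantitative version.

**Lemma 1**
*Let $\tau$ be a grid surface. For almost every $(h_f)\in\prod_fU_f$ there is a contour of the same combinatorial type as $\tau$ in which the face corresponding to $f$ lies in $h_f$ and the vertex corresponding to $q$ lies in $B_q$. The set $[\tau]$ of these contours satisfies*

$$\Theta([\tau])=\prod_f\mu(U_f)\ge\prod_f10^{-4}\,d_f\min\Big(1,\frac{d_f}{a_f}\Big)\min\Big(1,\frac{d_f}{b_f}\Big). \tag{7}$$

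*Different grid surfaces on the same grid give disjoint sets $[\tau]$.*

*Proof.* Discarding a null set, we may assume that any three of the planes $h_f$ meet in exactly one point.

Let $q$ be a node on $\tau$. By (P2) and (P3), the faces containing $q$ are perpendicular to different axes. Define a map on $B_q$ as follows. For each face $f\ni q$, replace the coordinate perpendicular to $f$ by the value it takes on $h_f$ over the other two coordinates, and leave any remaining coordinates unchanged. The projection of $B_q$ lies in $R_f$, so this map sends $B_q$ continuously into itself. By Brouwer's theorem it has a fixed point $q'\in B_q$, and $q'\in h_f$ for every $f\ni q$. For nodes off $\tau$, put $q'=q$.

Let $T$ be a coordinatewise increasing homeomorphism of $\mathbb R^3$ that maps the unit cubes of $\mathbb Z^3$ affinely onto the cells. Divide each unit cube into the six simplices given by the orderings of the fractional parts of the coordinates. Let $F$ be affine on each simplex, with $F(k)=(Tk)'$ for $k\in\mathbb Z^3$. Each simplex has a cube edge in each coordinate direction. Hence, on a simplex whose cell has sides $s_1,s_2,s_3$,

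$$|\partial_jF_i-s_i\mathbf 1\{i=j\}|\le s_i/5 .$$

Given $y\ne z$, choose $i$ to maximize $|z_i-y_i|$, and suppose that $\Delta=z_i-y_i>0$. On each linear piece of the path $y+t(z-y)$, the derivative of $F_i$ is at least $s_i(\Delta-3\Delta/5)>0$. Therefore $F$ is injective.

It follows that $\theta=F(T^{-1}\tau)$ is an embedded surface. Each face $f$ of $\tau$ is a union of triangles whose corners are sent into $h_f$, so its image lies in $h_f$. An edge between $f$ and $f'$ is sent injectively into the line $h_f\cap h_{f'}$, and hence onto a segment. Thus $\theta$ is a contour with the stated properties.

Moving each vertex of $\theta$ to the centre of its box $B_q$ recovers $\tau$, and also the face to which each plane was assigned. So distinct pairs $(\tau,(h_f))$ give distinct contours. This proves disjointness. It also proves the equality in (7), because the $n!$ orderings of the planes cancel the factor $1/n!$ in (2).

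Finally, describe a plane by its height $z$ over the centre of $R_f$ and its gradient $\xi\in\mathbb R^2$. In these coordinates $\mu$ has density $\pi^{-1}(1+|\xi|^2)^{-2}$. With $t=d_f/10$, the set $U_f$ contains all planes with

$$|z|\le t/2,\qquad|\xi_1|\le\tfrac12\min(1,t/a_f),\qquad|\xi_2|\le\tfrac12\min(1,t/b_f).$$

The density exceeds $1/8$ on this set, and the inequality in (7) follows. ∎

### 3.2. Trellises

Let $m\ge1$ and $0\le g\le(m-1)^2$. Let $G$ be a connected spanning subgraph of the complete bipartite graph $K_{m,m}$ with $k=2m-1+g$ edges. By fixing a spanning tree, we see that there are at least $\binom{(m-1)^2}{g}$ such graphs. Put $J_i=[2i-1,2i]$ and form the union of the following boxes:

1. the *rows* $[0,2m+1]\times J_i\times[0,1]$, for $i=1,\dots,m$;
2. the *columns* $J_j\times[0,2m+1]\times[2,3]$, for $j=1,\dots,m$;
3. the *posts* $J_j\times J_i\times[1,2]$, for the edges $(i,j)$ of $G$.

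The boundary of this union is the *trellis* $\tau_G$. It is a connected closed surface. Rows and columns are both called *beams*.

Each beam has four upright faces, namely two *ends* and two *flanks*. A flank is a comb, made of a long side of the beam and the coplanar sides of its posts. If the beam carries $d$ posts, each flank has $4+4d$ sides. The beam also has one horizontal *outer face*, turned away from the posts, and $d+1$ horizontal *inner rectangles* separated by the posts. There are no other faces. The vertices are the eight corners of each beam and of each post, and three mutually perpendicular faces meet at each of them.

To check (P2), note that a flank has one edge in common with the outer face, with each end and with each inner rectangle of its own beam. For each of its posts, it also has one edge in common with each flank and with one inner rectangle of the beam at the other end of that post. These neighbours are all different, since two beams are joined by at most one post. Every face other than a flank is a rectangle with four different neighbours.

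Thus $\tau_G$ is a grid surface with $8m$ upright faces, $2k+4m$ horizontal faces and $16m+8k$ vertices. By (1), it has genus $g$, and

$$n=2g+16m-2,\qquad v\le4n. \tag{8}$$

Now let $0<w\le L$, and rescale the grid to have horizontal spacing $w/(2m+3)\ge w/(5m)$ and vertical spacing $L/5$. The contours in $[\tau_G]$ then lie in an open box of size $w\times w\times L$. Put $c_0=10^{-4}/125$. In (7), each horizontal face contributes at least $c_0L$, and each upright face at least $c_0w^2/(m^3L)$. Hence

$$\Theta([\tau_G])\ge c_0^n\,L^{2g-2}\,w^{16m}\,m^{-24m}. \tag{9}$$

The last factor is the price of accuracy, and it does not depend on the number of posts. For large $g$ put $m_g=\lceil g/\log g\rceil+1$. Since $\binom ag\ge(a/g)^g$ and $m_g\log m_g=O(g)$,

$$\log\left[m_g^{-24m_g}\binom{(m_g-1)^2}{g}\right]\ge g\log g-2g\log\log g-O(g). \tag{10}$$

### 3.3. Lower bounds

The first theorem shows that no temperature is low enough. We set $0\log0=0$.

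**Theorem 1**
*Suppose that for some $0\le C<\infty$ and $0\le\kappa<1$,*

$$H\le C\,(n+v+\ell+\mathrm{ar}+\mathrm{vol})+\kappa\,g\log g .$$

*Then $\Theta^H(\mathcal C_D)=Z_D=\infty$ for every window $D$. If $\kappa=0$, this remains true after all contours that have a face with more than 112 sides are forbidden.*

*Proof.* Choose a cube of side $r\le1/2$ in $D$, and place the trellises in it with $w=L=r$. For contours in $[\tau_G]$, each edge length, each face area and the volume are at most 1. By (8), $H\le13Cn+\kappa g\log g$ on $[\tau_G]$. With $c=c_0r\,\mathrm e^{-13C}$, (9) gives

$$\Theta^H([\tau_G])\ge c^n\,m^{-24m}\,\mathrm e^{-\kappa g\log g}.$$

Take $m=m_g$, so that $n=O(g)$, and sum over $G$. The sets $[\tau_G]$ are disjoint, so (10) yields

$$\log\Theta^H(\mathcal C_D)\ge(1-\kappa-o(1))\,g\log g .$$

Letting $g\to\infty$ and using (3) proves the first assertion.

For the second, take $m=25p$ and split the rows, and likewise the columns, into 25 blocks of size $p$. Choose a perfect matching between each block of rows and each block of columns. This can be done in $(p!)^{625}=\exp(25\,m\log m-O(m))$ ways. Let $G$ be the union of these matchings with a fixed Hamiltonian path of $K_{m,m}$. Each $G$ arises at most $2^{2m}$ times, is connected, and has degrees at most 27. Hence $n=O(m)$, and no face has more than $4+4\cdot27=112$ sides. The total mass of these sets $[\tau_G]$ is at least $\exp(m\log m-O(m))$, which is unbounded. ∎

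The hypothesis covers every linear combination of volume, area, integrated mean curvature and Euler characteristic. It also covers edge lengths weighted by any bounded function of the dihedral angle.

Passing to infinite volume does not help. Suppose that a contour process on $\mathbb R^3$ had conditional intensity $\mathrm e^{-H}\mathbf 1\{\text{no overlap}\}$ with respect to $\Theta$, and that bounded sets met finitely many of its contours. Some open ball $B$ with rational centre and radius would be missed by all contours with probability $p>0$. By the Georgii–Nguyen–Zessin formula, the probability that $B$ contains one contour and meets no other would be $p\,\Theta^H(\mathcal C_B)=\infty$.

The length of a planar contour has two analogues in space, edge length and surface area. The next result shows that surface area fails even at bounded genus.

**Theorem 2**
*Suppose that $H\le C(\mathrm{ar}+\mathrm{vol})+\chi$, where $0\le C<\infty$ and $\chi$ is any finite function of the combinatorial type. Then $\Theta^H(\mathcal C_{(0,L)^3})$ grows faster than every power of $L$. The contours with genus 100 and 374 faces alone contribute at least $cL^{22}$ for some $c>0$ and all $L\ge1$. So there is no marked point process representation, even if all other contours are forbidden.*

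*Proof.* Fix $m$ and take $G=K_{m,m}$, so that $g=(m-1)^2$. Put $w=1/L$. The area of a face is at most the sum of the areas of its three coordinate projections, hence at most 3, and the enclosed volume is at most 1. Thus $H$ is bounded above on $[\tau_G]$, uniformly in $L\ge1$. By (9),

$$\Theta^H([\tau_G])\ge c_mL^{2g-2-16m}=c_mL^{2m^2-20m}$$

with $c_m>0$. The exponent is unbounded in $m$. For $m=11$ we have $g=100$, $n=374$ and exponent 22. The last assertion follows from (5). ∎

To locate the threshold for the edge length energy, we need contours with far fewer handles than faces. We obtain them by attaching a long tail to a trellis.

**Lemma 2**
*There is an absolute constant $c_1>0$ such that, for $m\ge1$, $0\le g\le(m-1)^2$, $N\ge1$ and $n=2g+16m-2+4N$,*

$$\alpha(n,g)\ge c_1^n\,m^{-24m}\binom{(m-1)^2}{g}.$$

*Proof.* In the integer coordinates of section 3.2, prolong the first row to $[-2N-1,2m+1]\times J_1\times[0,1]$. Put on it the *stubs* $[-2t,-2t+1]\times J_1\times[1,2]$ for $t=1,\dots,N$. Each stub extends the two flanks of this row. It adds eight vertices and four faces, namely its top, two upright rectangles and one more inner rectangle. Conditions (P1)–(P3) still hold, so we have a grid surface $\tau$ with $n$ faces, genus $g$ and $v\le4n$.

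Rescale the grid as before, with $w=L=1$, but keep unit spacing in the first coordinate on the half-space $x_1\le0$. The $8m$ upright faces of the beams have clearance at least $1/(5m)$. All other faces have clearance at least $1/5$. The rectangles $R_f$ have sides at most 3, except for the outer face and the two flanks of the first row, for which one side is at most $2N+3\le n$. So (7) gives $\Theta([\tau])\ge c^nm^{-24m}n^{-3}$ with an absolute constant $c>0$.

The surface $\tau$ has at most $6n$ edges. Two have length at most $n$, and the others have length at most 2. Passing to a contour in $[\tau]$ changes each length by less than 1, so $\ell\le20n$ on $[\tau]$. For all choices of $G$, these contours lie in one box of volume at most $n$. Summing over $G$ gives

$$n\,\alpha(n,g)\ge\mathrm e^{-20n}c^n\,n^{-3}\,m^{-24m}\binom{(m-1)^2}{g},$$

which implies the lemma. ∎

## 4. Perfect simulation below the threshold

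Throughout this section $H=\beta\ell+\psi(n,g)$, where $\beta>0$ and $\psi$ takes values in $[0,\infty]$. In the plane, Van Lieshout & Schreiber (2007) generate a mark by a random walk that meets one new line at the end of each edge. We follow the same principle with planes. The difference is that a polygon is determined combinatorially by its number of sides, whereas here the combinatorial type must be drawn first.

A *rooted map* is a cell decomposition of a connected oriented closed surface with a distinguished directed edge, up to orientation-preserving homeomorphism. It has no non-trivial automorphisms. Let $\mathcal M(n,g)$ be the set of rooted maps of genus $g$ with $n\ge4$ faces in which each vertex has degree 3 and lies on three different faces. A contour, oriented by its outward normal, can be rooted in $3v$ ways, and each rooting determines an element of $\mathcal M(n,g)$. The following crude count is enough for us. We set $0^0=1$.

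**Lemma 3**
*We have $\#\mathcal M(n,g)\le218^n(436g)^{2g}$.*

*Proof.* Choose a spanning tree and cut each of the other $r=v/2+1=n+2g-1$ edges into two halves. Explore the tree depth first from the root. For each of the $2v+1$ half-edges pointing away from the root vertex, record whether it is cut. This word determines the tree, and its last letter is forced. So there are at most $4^v\le16^r$ trees.

The map is recovered by pairing the $2r$ cut half-edges. Contracting the tree and passing to the dual shows that the number of pairings of genus $g$ is the number $\varepsilon_g(r)$ of ways to glue the sides of a $2r$-gon into an orientable surface of genus $g$. Harer & Zagier (1986) proved that

$$(r+1)\varepsilon_g(r)=(4r-2)\varepsilon_g(r-1)+(2r-1)(r-1)(2r-3)\varepsilon_{g-1}(r-2)$$

for $r\ge2$, where $\varepsilon_{-1}=0$ and $\varepsilon_g(0)=\varepsilon_g(1)=\mathbf 1\{g=0\}$. Hence $\varepsilon_g(r)\le4\varepsilon_g(r-1)+4r^2\varepsilon_{g-1}(r-2)$. Induction gives

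$$\varepsilon_g(r)\le5^rr^{2g}\le(5\mathrm e)^r(2g)!\,.$$

Since $80\mathrm e<218$ and $(2g)!\le(2g)^{2g}$, the lemma follows. ∎

For each $M\in\mathcal M(n,g)$, fix an ordering $f_1,\dots,f_n$ of its faces as follows. Begin with the three faces at the root vertex. Call a vertex *complete* once all its faces have been listed. As long as some face is unlisted, connectedness provides an edge from a complete vertex to an incomplete one. The two faces along this edge are listed, so the third face at its far end is not. List that face next, as $f_j$, and call the edge $e_j$. Both ends of $e_j$ are then complete, so $e_4,\dots,e_n$ are distinct.

Give $M$ the weight

$$\lambda_M=\frac{\pi}{3v}\Big(\frac2\beta\Big)^{n-3}\mathrm e^{-\psi(n,g)}. \tag{11}$$

By lemma 3,

$$\lambda:=\sum_M\lambda_M\le\beta^3\sum_{n,g}\Big(\frac{436}\beta\Big)^n(436g)^{2g}\,\mathrm e^{-\psi(n,g)}. \tag{12}$$

If $0<\lambda<\infty$, let $\nu_*$ be the law of the output of the following construction.

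1. Draw a map $M$ with probability $\lambda_M/\lambda$.
2. Draw $(u_1,u_2,u_3)$ with density $(8/\pi)|\det(u_1,u_2,u_3)|$ with respect to $\sigma^3$. Let $h_1,h_2,h_3$ be the planes through the origin with these normals.
3. For $j=4,\dots,n$:
   - (i) let $y_j$ be the common point of the three planes at the initial vertex of $e_j$, and let $\omega_j$ be a unit vector parallel to the two planes along $e_j$;
   - (ii) independently draw $t_j\in\mathbb R$ with density $(\beta/2)\mathrm e^{-\beta|t|}$, and $u_j$ with density $2|\langle u,\omega_j\rangle|$ with respect to $\sigma$;
   - (iii) let $h_j$ be the plane through $y_j+t_j\omega_j$ with normal $u_j$.
4. If there is a rooted contour $\theta$ with map $M$ whose face $f_j$ lies in $h_j$ for every $j$, output $\theta-\imath[\theta]$ with probability $\exp(-\beta[\ell(\theta)-\sum_j|t_j|])$. In all other cases output $\emptyset$.

The normals have densities, so step 3(i) is almost surely well defined. The contour in step 4 is unique if it exists, because the planes determine its vertices. Its distinct edges $e_j$ have lengths $|t_j|$, so the acceptance probability is at most 1.

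**Lemma 4**
*If $0<\lambda<\infty$, then $\nu^H=\lambda\nu_*$ on $\mathcal C_0$. Hence (4) represents the polyhedral field in every window.*

*Proof.* Describe three planes by their normals and their common point $x$. Their measure is then

$$8|\det(u_1,u_2,u_3)|\,\sigma^3(du)\,dx .$$

The $\sigma^3$-mean of $|\det|$ is $(\pi/4)(1/2)=\pi/8$. So this measure is $\pi\,dx$ times the law in step 2.

Given the earlier planes, describe $h_j$ by $(u_j,t_j)$. Then $\mu(dh_j)=2|\langle u_j,\omega_j\rangle|\,\sigma(du_j)\,dt_j$. So $\mathrm e^{-\beta|t_j|}\mu(dh_j)$ is $2/\beta$ times the law in step 3.

Let $\mathbb E_M$ denote expectation over steps 2 and 3. Let $E_M$ be the event that the rooted contour $\theta$ of step 4 exists. A rooted contour determines both $M$ and an ordering of its planes, and is determined by them. We count each contour through its $3v$ rootings, and the ordering removes the factor $1/n!$ in (2). For measurable $A\subseteq\mathcal C$ this gives

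$$\Theta^H(A)=\sum_M\lambda_M\int\mathbb E_M\Big[\mathbf 1_{E_M}\,\mathrm e^{-\beta[\ell(\theta)-\sum_j|t_j|]}\,\mathbf 1\{x+\theta\in A\}\Big]dx .$$

Replacing $\theta$ by $\theta-\imath[\theta]$ does not change the integral over $x$. The right-hand side therefore equals $\lambda\iint\mathbf 1\{x+\theta\in A\}\,\nu_*(d\theta)\,dx$. ∎

The value of $\lambda$ is not needed for simulation. One may draw $(n,g)$ from any majorant of the series in (12) whose sum is known, and assign the surplus mass to the empty mark.

We can now prove the threshold theorem.

**Theorem 3**
*(a) Let $\varphi:\mathbb N\to[0,\infty]$ be non-decreasing, and put*

$$K=\limsup_{n\to\infty}\frac{\varphi(n)\log n}{n}\in[0,\infty].$$

*Let $H=\beta\ell$ on contours with $g\le\varphi(n)$, and $H=\infty$ on all others. Then $H$ admits a marked point process representation if $\beta>436\,\mathrm e^{2K}$. It admits none if $0<\beta<c_1\mathrm e^{K}$, where $c_1$ is the constant of lemma 2. In particular, a representation exists for some $\beta>0$ if and only if $\varphi(n)=O(n/\log n)$.*

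*(b) The energy $H=\beta\ell+\kappa g\log g$ admits a representation if $\kappa>2$ and $\beta>436$. If $\kappa<1$, its partition function is infinite for every $\beta$ and every window.*

*Proof.* (a) Suppose that $\beta>436\,\mathrm e^{2K}$, and choose $K'>K$ with $\beta>436\,\mathrm e^{2K'}$. For large $n$, every permitted genus satisfies $g\le K'n/\log n\le n/436$. Hence

$$(436g)^{2g}\le n^{2g}\le\mathrm e^{2K'n}.$$

The terms of the series in (12) with this $n$ add up to at most $n(436\,\mathrm e^{2K'}/\beta)^n$. The remaining values of $n$ contribute finitely many terms, since $\varphi$ is non-decreasing. So $\lambda<\infty$, and lemma 4 applies.

Now suppose that $\beta<c_1\mathrm e^K$. If $K=0$, lemma 2 with $m=1$ and $g=0$ gives $\alpha(n,0)\ge c_1^n$ for infinitely many $n$, so the series (6) diverges.

If $K>0$, choose $0<K'<K$ with $\beta<c_1\mathrm e^{K'}$. There are infinitely many $p$ with $\varphi(p)\ge K'p/\log p$. For such $p$, put $g=\lfloor K'p/\log p\rfloor$ and $m=m_g$. Both are $o(p)$. So for large $p$ we can choose $N\ge1$ such that $n=2g+16m-2+4N$ lies in $[p,p+3]$. Then $g\le\varphi(p)\le\varphi(n)$, and lemma 2 and (10) give

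$$\log\alpha(n,g)\ge n\log c_1+(1-o(1))\,g\log g=n\,(\log c_1+K'-o(1)).$$

The corresponding terms of (6) are unbounded, so $\rho(H)=\infty$.

(b) For $\kappa>2$ and $\beta>436$, the series in (12) is a product of two convergent series, and lemma 4 applies. The second assertion is contained in theorem 1. ∎

It remains to discuss the samplers. Let $\mathcal Y$ be the stationary birth-and-death process of marked points in $D$ with birth rate $\lambda\,dx\,\nu_*(d\theta)$ and unit death rate. *Accept* a newborn contour if it lies in $D$ and meets no accepted contour alive at that time. Algorithm 1 of Van Lieshout & Schreiber (2007), coupling from the past, finds the accepted contours at time 0 by enclosing them between a lower and an upper process started ever further back. Their algorithm 2 explores the *clan of ancestors*. The ancestors of a contour are the contours alive at its birth that intersect it. The clan consists of the non-empty contours alive at time 0, their ancestors, and so on.

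**Lemma 5**
*Suppose that $0<\lambda<\infty$, as in the positive cases of theorem 3. Then both algorithms, driven by $\mathcal Y$, stop almost surely and return the polyhedral field in $D$. For the same $\psi$ and all sufficiently large $\beta$, the mean size of the clan is at most a constant times $|D|$.*

*Proof.* The total birth rate $\lambda|D|$ is finite, so $\mathcal Y$ is almost surely empty at some negative time. All acceptances after that time are determined, and both algorithms stop at the latest on passing it. The accepted non-empty contours form a stationary birth-and-death process that regenerates at the empty state. It has unit death rate and, by lemma 4, birth rate $\mathbf 1\{\text{no overlap}\}\Theta^H(d\theta)$ on $\mathcal C_D$. Detailed balance identifies its unique invariant law as the polyhedral field.

For the last assertion we use the branching comparison of Fernández *et al.* (2002). Put $I=\int(1+\beta\ell)^6\,d\nu^H$. As $(1+t)^6\le C\mathrm e^{t/2}$ for $t\ge0$, we have $I\le C\rho(\beta\ell/2+\psi)$, which stays bounded as $\beta\to\infty$. A contour has diameter at most $\ell$. So if $\theta$ and $\theta'$ intersect, then

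$$|\imath[\theta]-\imath[\theta']|\le\ell(\theta)+\ell(\theta')\le\beta^{-1}(1+\beta\ell(\theta))(1+\beta\ell(\theta')).$$

Lifetimes have mean 1. By the Mecke formula, the mean number of chains consisting of a contour alive at time 0 and $k$ successive ancestors is therefore at most

$$|D|\,I\left(\frac{4\pi I}{3\beta^3}\right)^k.$$

For large $\beta$ this is summable in $k$. ∎

## 5. Conclusion

The marked point process representation of Van Lieshout & Schreiber (2007) does not extend to space merely by lowering the temperature. The direct transcription of their model has an infinite partition function in every window, and surface area in place of edge length fails even at bounded genus. With the edge length energy and a non-decreasing bound on the genus, the representation exists at low temperature exactly when the bound is $O(n/\log n)$, and both samplers then apply.

We have determined the order of the threshold but not its constants. The range $1\le\kappa\le2$ in theorem 3(b) is open, as is the corresponding gap between $\mathrm e^K$ and $\mathrm e^{2K}$ in theorem 3(a). The upper bound counts all maps and makes no use of embeddedness, so it may be the side to improve. We also do not know whether the surface area energy admits a representation for contours of genus 0. The numbers 100, 112 and 436 have not been optimized, and a practical sampler would need a more economical mark distribution than that of section 4.
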